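\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Law}{\mathcal L}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Robust Sufficient Dimension Reduction via Reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the central subspace can be estimated when the link function is unknown and a fraction $\eps$ of the data are outliers. Every method that maximizes a functional of the joint law of the response and the projected predictors has worst-case bias of order at least $\sqrt\eps$, even for normal predictors. Nothing is assumed about the functional, so no robust dependence measure removes this barrier. We then construct an affine equivariant estimator with the minimax error $\eps+\sqrt{p/n}$. It applies to every link, under either ellipticity or the independence condition used for distance covariance, and needs no moments, densities or smoothness. For elliptical predictors, its asymptotic bias is at most $1+O(\eps)$ times the minimax bias, at level $2\eps$, of an oracle that knows the link, the noise law and the radial law.
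\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a predictor $X\in\R^p$ by a few linear combinations that retain its information about a response $Y\in\R$. One seeks a $p\times d$ matrix $B_0$ with
\[
Y\indep X\mid B_0^TX ,
\]
and the smallest such space $S_0=\Span(B_0)$ is the central subspace (Li, 1991; Cook, 1998). Throughout, $1\le d<p$ and $d$ is given. The distance between two $d$-dimensional subspaces is the sine of their largest principal angle, $\ell(S,S')=\|P_S-P_{S'}\|$, where $P_S$ is the orthogonal projector and $\|\cdot\|$ the operator norm.

Many SDR methods maximize a measure of dependence between $B^TX$ and $Y$, such as distance covariance (dCov; Sheng and Yin, 2016) or the Hilbert--Schmidt independence criterion (Zhang and Yin, 2015). Robustness has been sought by changing the measure. Zhang and Chen (2019) use ball covariance. Huang, Yu and Zhang (2024), whose paper is our starting point, use $\alpha$-dCov with a small exponent. They give a consistency result for clean, compactly supported data when $B_0^TX$ is independent of the remaining coordinates, and they support robustness by experiments. This leaves open how robust such methods can be, and how robust any link-free method can be. We answer both questions.

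\begin{enumerate}
\item No choice of dependence measure has contamination bias $o(\sqrt\eps)$ (Theorem~\ref{barrier}).
\item Under the same independence condition, or under ellipticity, an estimator based on reflections has error $O(\eps+\sqrt{p/n})$ for every link, with a constant free of $p$. This rate is minimax (Theorem~\ref{rate}, Propositions~\ref{positive} and~\ref{lower}).
\item For symmetric predictors, this estimator competes model by model with an oracle that knows the distribution up to an affine change of $X$ (Theorem~\ref{oracle}).
\end{enumerate}

The closest earlier results are the following. Leyder, Raymaekers and Rousseeuw (2024) show that the $\alpha$-dCov statistic has breakdown value zero. In linear regression, a $\sqrt\eps$ barrier is known for residual admissible estimators, whose criteria are monotone in the absolute residuals (Yohai and Zamar, 1993, 1997). Ours needs no monotonicity. Contamination errors linear in $\eps$ are known for location, scatter and linear regression (Chen, Gao and Ren, 2018; Gao, 2020). For Gaussian single-index models with a known, smooth, possibly nonmonotone link, Das, Chatterjee and Batra (2026) obtain error $O(\sqrt\eps)$ in nearly linear time. Diakonikolas et al.\ (2025) study prediction in Gaussian multi-index models with corrupted labels. Latourelle-Vigeant and Misiakiewicz (2026) exploit the orthogonal symmetry of spherical multi-index models, for clean data and a known link.

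Our estimator draws on minimum distance estimation (Donoho and Liu, 1988; He and Simpson, 1993), on distances defined by classes of sets (Yatracos, 1985), and on locating a center of symmetry by comparing a sample with its mirror image (Schuster and Narvarte, 1973; Beran, 1978). The additional observation is that the central subspace is itself the mirror of a reflection. Composing this reflection with an approximate one amplifies small errors, as in the ``no small subgroups'' argument of Lie theory. This replaces all smoothness and curvature assumptions.

Section 2 proves the barrier. Section 3 defines the estimator and Section 4 gives its theory. Section 5 contains examples, and Section 6 discusses limitations.

\subsection{Generalized distance covariance}

For $0<\alpha<2$ and $W\in\R^d$, $Y\in\R$ with finite moments of order $2\alpha$, let
\[
\nu^2(W,Y;\alpha)=\E|W-W'|^\alpha|Y-Y'|^\alpha+\E|W-W'|^\alpha\,\E|Y-Y'|^\alpha-2\E|W-W'|^\alpha|Y-Y''|^\alpha ,
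\]
where primes denote independent copies of the pair. In terms of characteristic functions,
\begin{equation}\label{dcov}
\nu^2(W,Y;\alpha)=c_{d,\alpha}\iint\frac{|\phi_{W,Y}(t,s)-\phi_W(t)\phi_Y(s)|^2}{|t|^{d+\alpha}|s|^{1+\alpha}}\,dt\,ds
\end{equation}
with $c_{d,\alpha}>0$ (Sz\'ekely and Rizzo, 2009). Response outliers of the kind simulated by Huang et al.\ (2024) defeat every fixed exponent once they are large enough.

\begin{proposition}\label{break}
Let $X\sim\mathcal N(0,I_p)$ and $\E|Y|^{2\alpha}<\infty$. Let $v\perp S_0$ be a unit vector, let $\xi$ be an independent Bernoulli$(\eps)$ variable with $\eps>0$, and put $Y_r=Y+r\xi v^TX$. If $B_r$ maximizes $\nu^2(B^TX,Y_r;\alpha)$ subject to $B^TB=I_d$, then $\ell(\Span(B_r),S_0)\to1$ as $r\to\infty$.
\end{proposition}

\begin{proof}
By Cauchy--Schwarz and dominated convergence, $r^{-\alpha}\nu^2(B^TX,Y_r;\alpha)$ tends to $\nu^2(B^TX,\xi v^TX;\alpha)$ uniformly in $B$. For the limit, the numerator in \eqref{dcov} is $\eps^2e^{-|t|^2-s^2}(e^{-x}-1)^2$ with $x=s\,t^TB^Tv$. Averaging over $\pm s$ replaces the last factor by $2\cosh x\,(\cosh x-1)$. The limit is therefore a continuous, strictly increasing function of $|B^Tv|$. Hence $|B_r^Tv|\to1$.
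\end{proof}

\subsection{Central subspace estimation via a dependence measure}

One might hope to repair this with a bounded kernel, ranks or a robust loss. To cover all such repairs, write $Q^B$ for the law of $(B^TX,Y)$ when $(X,Y)\sim Q$, and consider
\begin{equation}\label{pp}
\max_B\ \Phi(Q^B)\qquad\text{subject to}\qquad B^T\Sigma(Q_X)B=I_d .
\end{equation}
Here $\Phi$ is an \emph{arbitrary} real function on probability laws on $\R^{d+1}$. The positive definite matrix $\Sigma(Q_X)$ is any orthogonally equivariant functional of the predictor law. It may be a robust scatter functional, or the constant $I_p$. Besides dependence measures, \eqref{pp} includes every criterion that fits $Y$ to $B^TX$ and scores the fit. The function $\Phi$ may depend on $\eps$ and on the true link.

\section{Limits of Dependence Maximization}

Let $(X,Y)\sim P$ with $X\sim\mathcal N(0,I_p)$ and $B_0^TB_0=I_d$. Suppose that $(B_0^TX,Y)$ has a density $f_y(u)$ with respect to $du\,m(dy)$, for a $\sigma$-finite measure $m$, and that
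\begin{equation}\label{smooth}
\int\sup_u\,(1+|u|)^K|\partial_u^\omega f_y(u)|\,m(dy)<\infty
\quad\text{for all $K$ and all multi-indices $\omega$.}
\end{equation}
This holds for logistic regression and for any polynomial link with additive normal noise.

\begin{theorem}\label{barrier}
There is $c>0$, depending only on $f$ and $m$, with the following property. For every $p>d$ and $\eps\in(0,1)$ there are two laws $Q_i=(1-\eps)P+\eps H_i$, $i=0,1$, such that for all $\Phi$ and $\Sigma$ and at least one $i$, the supremum in \eqref{pp} at $Q_i$ equals the supremum over the feasible $B$ satisfying
\begin{equation}\label{far}
\ell(\Span(B),S_0)>c\sqrt\eps .
\end{equation}
If \eqref{pp} has a maximizer at both laws, then at one of them it has a maximizer satisfying \eqref{far}.
\end{theorem}

\begin{proof}
We construct outliers that exchange the laws of all projections near $S_0$ with those of their mirror images. Let $h\in(0,1/10]$ and $h'=\sqrt{1-h^2}$. Choose coordinates in which
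\[
B_0=(e_1,\dots,e_{d-1},\,h'e_d+he_{d+1}),
\]
and let $R$ change the sign of coordinate $d+1$. In every law below, the last $p-d-1$ predictors are standard normal and independent of everything else. The construction therefore takes place in $\R^q$, $q=d+1$.

\emph{Step 1: a Fourier estimate.} Let $g_y$ be the joint density of the first $q$ predictors and $Y$. For $\zeta=(t,s)\in\R^d\times\R$, its Fourier transform in the predictors satisfies
\[
G_y(\zeta):=\hat g_y(t,hs)=\hat f_y(t+h^2l_1e_d)\,e^{-h^2l_2^2/2},\qquad
l_1=s-\frac{t_d}{1+h'},\quad l_2=h's-t_d .
\]
Hence
\[
G_y(\zeta)-\hat f_y(t)=\int_0^{h^2}\Big[l_1\,\partial_d\hat f_y(t+wl_1e_d)-\tfrac12l_2^2\,\hat f_y(t+wl_1e_d)\Big]e^{-wl_2^2/2}\,dw .
\]
The integrand is smooth and vanishes at $\zeta=0$. On the cone $|s|\le4|t|$ we have $|t+wl_1e_d|\ge|t|/2\ge|\zeta|/9$. Property \eqref{smooth} passes to $\hat f_y$. So on this cone, each $\zeta$-derivative of the integrand decays faster than any power of $|\zeta|$, with constants that are $m$-integrable in $y$ and uniform in $w$ and $h$.

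Fix a smooth even function $\chi$ equal to $1$ on $[-3,3]$ and supported in $(-4,4)$. Define
\[
\psi_y(t,s)=\chi(s/|t|)\,\{G_y(t,-s)-G_y(t,s)\},
\]
with value $0$ when $t=0$. The cutoff is smooth away from $\zeta=0$ and homogeneous of degree zero, and $\hat f_y(t)$ cancels in the difference. By Leibniz's rule,
\begin{equation}\label{symbol}
|\partial^\omega\psi_y(\zeta)|\le h^2A(y)\,|\zeta|^{1-|\omega|}(1+|\zeta|)^{-q-2},\qquad \zeta\ne0,\quad|\omega|\le q+2,
\end{equation}
for an $m$-integrable $A$ that does not depend on $h$.

\emph{Step 2: the outliers.} Split $\psi_y$ by a smooth dyadic partition of unity. By \eqref{symbol} and integration by parts, the piece on $|\zeta|\asymp2^j$ has inverse Fourier transform bounded at $z$ by
\[
C_dh^2A(y)\,2^{j(q+1)}(1+2^j)^{-q-2}(1+2^j|z|)^{-q-2}.
\]
The sum over $j\in\mathbb Z$ is at most $C_d'h^2A(y)(1+|z|)^{-q-1}$. After multiplying $A$ by a constant, we thus have $|\check\psi_y|\le h^2A(y)\pi_1$ and $\bar A:=\int A\,dm\ge100$, where $\pi_1(z)\propto(1+|z|^2)^{-(q+1)/2}$ is the Cauchy density. The function $\check\psi_y$ is real because $\psi_y(-\zeta)=\overline{\psi_y(\zeta)}$.

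Put $k_y(u,v)=h\check\psi_y(u,hv)$ and $\pi_h(u,v)=h\pi_1(u,hv)$, and take $h=\sqrt{\eps/\bar A}$. Let $H_0$ and $H_1$ have the densities
\[
\pi_h\,A(y)/\bar A\qquad\text{and}\qquad \pi_h\,A(y)/\bar A+\frac{1-\eps}{\eps}\,k_y .
\]
The second is nonnegative by the choice of $h$. It has mass one because $\int k_y=\psi_y(0)=0$. The law $H_0$ is $R$-invariant, and $\hat k_y(t,hs)=\psi_y(t,s)$. Therefore the characteristic functions satisfy
\begin{equation}\label{cone}
\phi_{Q_1}(\xi,\cdot)=\phi_{Q_0}(R\xi,\cdot)\qquad\text{whenever }|\xi_{d+1}|\le3h\,|(\xi_1,\dots,\xi_d)| .
\end{equation}
Also $\int\psi_y\,m(dy)=0$, because $P_X$ is $R$-invariant. Thus $Q_0$ and $Q_1$ have the same predictor law, and this law is $R$-invariant. They have the same feasible set in \eqref{pp}, and $B\mapsto RB$ preserves it.

\emph{Step 3: comparison.} Call $B$ near if $\ell(\Span(B),S_0)\le h/2$, and far otherwise. Let $B$ be near. Then $\Span(B)$ and $\Span(RB)$ are within $3h/2$ of $\Span(e_1,\dots,e_d)$, so both lie in the cone in \eqref{cone}. This gives
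\[
Q_1^{B}=Q_0^{RB},\qquad Q_0^{B}=Q_1^{RB}.
\]
Moreover $RB$ is far, since $\ell(RS_0,S_0)=2hh'>3h/2$. So the near supremum at either law is at most the far supremum at the other. The near supremum therefore cannot exceed the far one at both laws. Finally, if $B$ and $B'$ are near maximizers at $Q_0$ and $Q_1$, then
\[
\Phi(Q_1^{B'})\ge\Phi(Q_1^{RB})=\Phi(Q_0^B)\ge\Phi(Q_0^{RB'})=\Phi(Q_1^{B'}),
\]
so $RB$ is a far maximizer at $Q_1$. The theorem follows with $c=1/(2\sqrt{\bar A})$.
\end{proof}

The exponent $1/2$ is sharp. Take $d=1$, $\Sigma\equiv I_p$ and $Y=B_0^TX+e$ with standard normal noise. At angle $\theta$ from $B_0$, the criterion $\E\sign(B^TX)\sign(Y)$ equals $\frac2\pi\arcsin(\cos\theta/\sqrt2)$. Contamination changes it by at most $2\eps$, so its maximizers have $\theta=O(\sqrt\eps)$.

\section{Algorithm}

From now on, normality and \eqref{smooth} are not assumed. Let $(X,Y)\sim P$, where $X$ is not concentrated on an affine hyperplane. Suppose that some unknown invertible affine map takes $X$ to $Z=(U,V)\in\R^d\times\R^{p-d}$ with $Y\indep Z\mid U$, and that one of the following holds.

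\begin{description}
\item[(I)] $U\indep V$, and no $d-1$ linear functions of $U$ are sufficient for $Y$.
\item[(E)] $Z$ is spherically symmetric, $p>2d$, and the central subspace of $Y\mid Z$ is $\Span(e_1,\dots,e_d)$.
\end{description}

Condition (I) is the independence condition of Sheng and Yin (2016) and Huang et al.\ (2024). We observe an \emph{$\eps$-corrupted sample}: an adversary inspects $n$ independent draws from $P$ and replaces at most $\eps n$ of them by arbitrary pairs. Let $P_n$ be the resulting empirical law.

\paragraph{Reflections.} For an idempotent $p\times p$ matrix $\Pi$ of rank $d$, not necessarily symmetric, let $S(\Pi)$ be its row space and $R_\Pi=2\Pi-I$. All maps below leave the response unchanged, and $TM$ denotes the image of a law $M$ under a map $T$. A \emph{candidate} is a set $G$ of maps with an associated matrix $\Pi$.

Under (I), let $M=P\otimes P_X$ be the law of $(X,Y,X')$, and put $M_n=P_n\otimes(P_n)_X$ and $\kappa=2$. The \emph{reflection with matrix $\Pi$} is
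\[
\rho(x,x')=\big(\Pi x+(I-\Pi)x',\ \Pi x'+(I-\Pi)x\big).
\]
It fixes $x+x'$ and applies $R_\Pi$ to $x-x'$. We have $\rho M=M$ if and only if $(\Pi X,Y)\indep(I-\Pi)X$. The candidates are the singletons $G=\{\rho\}$.

Under (E), let $M=P$, $M_n=P_n$ and $\kappa=1$. A \emph{reflection with matrix $\Pi$} is any map $\rho(x)=\mu+R_\Pi(x-\mu)$, that is, any affine involution with linear part $R_\Pi$. A candidate is specified by a vector $\mu$, a positive definite $\Sigma$ and a $p\times d$ matrix $B$ of rank $d$. It consists of all affine maps that preserve both $B^Tx$ and $(x-\mu)^T\Sigma^{-1}(x-\mu)$. Its matrix is $\Pi=\Sigma B(B^T\Sigma B)^{-1}B^T$, and it contains the reflection $\mu+R_\Pi(x-\mu)$.

In both cases, every map in the true candidate preserves $M$.

\paragraph{Distances.} In any Euclidean space, let $\mathcal A_k$ consist of the unions of $k$ sets, each an intersection of $k$ half-spaces. Half-spaces may be open, closed, empty or the whole space. For a finite signed measure, put $\|\mu\|_k=\sup_{A\in\mathcal A_k}|\mu(A)|$. We use three facts.

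\begin{enumerate}
\item[(a)] Affine images, and products with a probability measure, do not increase $\|\cdot\|_k$. Indeed, affine preimages and sections of sets in $\mathcal A_k$ belong to $\mathcal A_k$.
\item[(b)] For probability laws, $\|\mu-\mu'\|_k\uparrow\TV(\mu,\mu')$, because $\bigcup_k\mathcal A_k$ is an algebra generating the Borel sets.
\item[(c)] $\|\mu-\mu'\|_k$ is lower semicontinuous under weak convergence. Indeed, by shifting its half-spaces, any $A\in\mathcal A_k$ is a pointwise limit of sets in $\mathcal A_k$ with $(\mu+\mu')$-null boundaries.
\end{enumerate}

Let $r_k=C_0k^2\sqrt{p/n}$, with the universal constant $C_0$ fixed in the proof of Theorem~\ref{rate}.

\begin{algorithm}[ht]
\caption{Reflection SDR}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the sample, the dimension $d$, and the choice of (I) or (E).
\STATE For each candidate, let $J(G)=\sup_{T\in G}\sup_{k\ge1}\{\|M_n-TM_n\|_k-2\kappa r_k\}$.
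\STATE Choose any $\hat G$ with $J(\hat G)\le\inf_GJ(G)+r_1$, and let $\hat\Pi$ be its matrix.
\STATE \textbf{Output:} $\hat S=S(\hat\Pi)$.
\end{algorithmic}
\end{algorithm}

The procedure needs neither $\eps$ nor a preliminary standardization. By (a), its set of possible outputs is affine equivariant. We measure errors in the coordinates $Z$, so in the analysis we may take
\[
X=Z,\qquad S_0=\Span(e_1,\dots,e_d),\qquad\Pi_0=P_{S_0}.
\]
When variances exist one can choose $\mathrm{Cov}(Z)=I_p$, which gives the usual loss on the standardized scale.

\section{Consistency Theory}

Write $N_k(T)=\|M-TM\|_k$. By (a),
\begin{equation}\label{subadd}
N_k(TT')\le N_k(T)+N_k(T').
\end{equation}
We measure the signal by how well $P$ rejects a set $\mathcal W$ of grossly wrong symmetries. Under (I), $\mathcal W$ consists of the reflections with $\|\Pi-\Pi_0\|\ge1/8$. Under (E), it consists of the reflections with $\|\Pi-\Pi_0\|\ge1/8$ and $\ell(S(\Pi),S_0)\le1/2$, together with the maps
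\begin{equation}\label{mirror}
x\mapsto x-2a(b^Tx-b_0),\qquad |a|=1,\quad b^Ta=1,\quad|\Pi_0a|=\tfrac12 .
\end{equation}
The \emph{separation constants} are $\lambda_k=\inf_{T\in\mathcal W}N_k(T)$. They are nondecreasing in $k$. Proposition~\ref{positive} shows that they are always positive and have a lower bound free of $p$. Section 5 gives an explicit bound for normal predictors.

\begin{theorem}\label{rate}
Assume (I) or (E), and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the clean sample, every $\eps$-corruption and every output of Algorithm~\ref{alg} satisfy
\[
\ell(\hat S,S_0)\le\inf_{k\ge1}\frac{C}{\lambda_k}\left(\eps+k^2\sqrt{\frac pn}+\sqrt{\frac{\log(1/\delta)}n}\right),
\]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
\emph{Step 1: the selected maps nearly preserve $M$.} By Sauer's lemma, $\mathcal A_k$ in $\R^{p+1}$ has VC dimension $O(pk^2\log(2k))$. Over a class of VC dimension $v$, the expected uniform deviation of an empirical law is $O(\sqrt{v/n})$, and the deviation exceeds its mean by $\sqrt{x/(2n)}$ with probability at most $e^{-x}$ (Devroye and Lugosi, 2001, Chapters 2--4). Take $x=k+\log(1/\delta)$ and sum over $k$. Corruption changes the mass of any set by at most $\eps$. So for a universal $C_0$, with probability at least $1-\delta$,
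\[
\|P_n-P\|_k\le r_k+\eta\quad\text{for all }k,\qquad \eta=\eps+\sqrt{\log(1/\delta)/(2n)} .
\]
On this event, (a) gives $\|M_n-M\|_k\le\kappa(r_k+\eta)$. The true candidate has $J\le2\kappa\eta$, so $J(\hat G)\le2\kappa\eta+r_1$. The triangle inequality yields
\begin{equation}\label{approx}
N_k(T)\le\Delta_k:=\kappa(4\eta+5r_k)\qquad\text{for all }T\in\hat G,\ k\ge1 .
\end{equation}
Fix $k$. Since $\ell\le1$, we may assume $\Delta_k<\lambda_k$. Then $\hat G\cap\mathcal W=\emptyset$.

\emph{Step 2: a coarse bound.} We claim that $\tau:=\|\hat\Pi-\Pi_0\|<1/8$. Under (I) this is immediate. Under (E), the unit sphere of $\hat S^\perp$ is connected and meets $S_0^\perp$, because $p>2d$. Thus $|\Pi_0a|$ takes every value in $[0,\ell(\hat S,S_0)]$ on this sphere. For each such $a$, the candidate contains
\[
x\mapsto x-2a\,\frac{a^T\hat\Sigma^{-1}(x-\hat\mu)}{a^T\hat\Sigma^{-1}a}.
\]
None of these maps has the form \eqref{mirror}, so $\ell(\hat S,S_0)<1/2$. The reflection with matrix $\hat\Pi$ in $\hat G$ is not in $\mathcal W$ either, and the claim follows.

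\emph{Step 3: amplification.} For every idempotent $\Pi$ of rank $d$,
\begin{equation}\label{ellpi}
\ell(S(\Pi),S_0)\le\|\Pi-\Pi_0\|,
\end{equation}
since a unit vector $\beta\in S_0$ is within $\|\Pi-\Pi_0\|$ of $\Pi^T\beta\in S(\Pi)$. It therefore suffices to bound $\tau$, and we assume $\tau>0$.

Let $\hat\rho\in\hat G$ be the reflection with matrix $\hat\Pi$, and let $\rho_0$ be the true reflection. Put $R_0=R_{\Pi_0}$ and $L=R_{\hat\Pi}R_0$. The matrix $L^jR_0$ equals $L^iR_0L^{-i}$ if $j=2i$, and $L^iR_{\hat\Pi}L^{-i}$ if $j=2i+1$. The same identities hold for the maps themselves. Hence
\[
\rho_j=(\hat\rho\rho_0)^j\rho_0
\]
is a reflection, with a matrix $\Pi_j$ given by $R_{\Pi_j}=L^jR_0$. Since $N_k(\rho_0)=0$, \eqref{subadd} gives $N_k(\rho_j)\le j\Delta_k$.

As $R_0$ is orthogonal, $\tau_j:=\|\Pi_j-\Pi_0\|=\frac12\|L^j-I\|$. If $\tau_i<1/8$ for all $i<j$, then the identity
\[
L^j-I=j(L-I)+(L-I)\sum_{i=0}^{j-1}(L^i-I)
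\]
shows that $\tau_j\ge\frac34j\tau$. There is therefore a first $j$ with $\tau_j\ge1/8$. For this $j$,
\[
\tau_j\le\tau_{j-1}+\|L^{j-1}\|\tau\le\tfrac18+\tfrac54\cdot\tfrac18=\tfrac9{32}.
\]
It follows that $j\le3/(8\tau)$ and, by \eqref{ellpi}, that $\rho_j\in\mathcal W$. Thus $\lambda_k\le j\Delta_k$, and
\begin{equation}\label{tau}
\|\hat\Pi-\Pi_0\|\le\min\Big\{\frac18,\ \frac{3\Delta_k}{8\lambda_k}\Big\}.
\end{equation}
Together with \eqref{ellpi}, this proves the theorem.
\end{proof}

\subsection{The separation constant}

\begin{proposition}\label{positive}
Under (E), $\lambda_1$ has a positive lower bound depending only on the law of $(U,Y)$.

Under (I), let $\mathcal K$ be a weakly compact set of nondegenerate laws on $\R$ that contains $\Law(w^TV)$ for every unit vector $w$. Then $\lambda_1$ has a positive lower bound depending only on $\mathcal K$ and the law of $(U,Y)$.
\end{proposition}

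For any single model one can take $\mathcal K=\{\Law(w^TV):|w|=1\}$. So positivity needs no further assumption.

\begin{proof}
Suppose not. Then there are models $M_i$ with the given data, of arbitrary dimensions, and wrong symmetries $T_i$ with $\|M_i-T_iM_i\|_1\to0$.

\emph{Step 1: reduction to dimension at most $3d$.} If $T_i$ is a reflection with matrix $\Pi_i$, let $F_i$ be the sum of $S_0$ and the row and column spaces of $\Pi_i$. If $T_i$ has the form \eqref{mirror}, let $F_i=S_0+\Span(a,b)$. The matrix $\Pi_i$, respectively $ab^T$, maps into $F_i$ and vanishes on $F_i^\perp$. Hence $T_i$ induces a map of the same form on the predictors projected onto $F_i$. This map still satisfies the conditions defining $\mathcal W$, and by (a) its discrepancy is no larger.

Pass to a subsequence on which $\dim F_i$ and the type of $T_i$ are constant. Identify $F_i$ with $\R^q$, $q\le3d$, by an isometry fixing $S_0$. Under (E), the projected model is the same for all $i$, since a spherical law is determined by a one-dimensional marginal. Its central subspace is $S_0$, since a subspace sufficient in the projected model is sufficient in the original one. Under (I), compactness of $\mathcal K$ gives a further subsequence along which the projected models converge weakly. The limit satisfies (I), and each $w^TV$ is still nondegenerate. In both cases, call the limit $M$. Its predictors are not concentrated on a hyperplane.

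\emph{Step 2: an exact wrong symmetry.} By the Cram\'er--Wold theorem, $T_iM_i\to M$ weakly. The coefficients of $T_i$ are bounded. Otherwise, dividing them by their norm and using tightness would give a nonzero affine map that annihilates the predictors $M$-almost surely. Along a subsequence, therefore, $T_i\to T\in\mathcal W$ and $TM=M$. We show that this is impossible.

\emph{Step 3: case (E).} Write $Tx=Lx+c$. For a unit vector $w$, the variable $|L^Tw|X_1+w^Tc$ has the nondegenerate law of $X_1$. This forces $|L^Tw|=1$ and $w^Tc=0$, so $T$ is orthogonal. Since $TP=P$, it preserves the central subspace $S_0$.

If $T$ has the form \eqref{mirror}, then $T=I-2aa^T$, and $T\Pi_0a=\Pi_0a-a/2\notin S_0$, a contradiction. If $T=R_\Pi$, then $\Pi$ is an orthogonal projector commuting with $\Pi_0$. So $\|\Pi-\Pi_0\|=\ell(S(\Pi),S_0)$ is $0$ or $1$, whereas it must lie in $[1/8,1/2]$.

\emph{Step 4: case (I).} Let $\Pi$ be the matrix of $T$. Both $R_\Pi$ and $R_{\Pi_0}$ preserve the law of $X-X'$. By the argument of Step 2, the group they generate is bounded, so it preserves an inner product. Change coordinates so that $\Pi$ and $\Pi_0$ are both orthogonal projectors. Let $S_1$ be the intersection of their ranges.

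Let $\phi$ be the characteristic function of $(X,Y)$. Independence gives $\phi(t,s)=\phi(\Pi t,s)\phi(t-\Pi t,0)$, and likewise for $\Pi_0$. Applying these identities alternately, we get for $t\in S_1$ and $w\perp S_1$
\[
\phi(t+w,s)=\phi\big(t+(\Pi_0\Pi)^jw,\,s\big)\,c_j(w),
\]
where $c_j(w)$ does not depend on $(t,s)$. Alternating orthogonal projections converge to the projection onto the intersection, so $(\Pi_0\Pi)^jw\to0$. Taking $(t,s)=0$ shows that $c_j(w)\to\phi(w,0)$. Hence
\[
\phi(t+w,s)=\phi(t,s)\,\phi(w,0),
\]
and $S_1$ is sufficient for $Y$. The minimality in (I) forces $\dim S_1=d$. Thus $\Pi=\Pi_0$, contradicting $T\in\mathcal W$.
\end{proof}

\subsection{Maximum bias analysis}

Some links permit far smaller bias than a worst-case rate suggests. We therefore compare $\hat S$ with an oracle for the particular model $P$. The oracle knows that the clean law is $AP$ for some invertible affine map $A$ of the predictors. It thus knows the link, the noise law and the law of $Z$. It also knows the contamination level and observes the contaminated law $Q$ exactly.

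If $A$ has linear part $L_A$, the error of a subspace $S$ under $AP$ is $\ell(L_A^TS,S_0)$. The oracle's minimax bias is
\[
b_P(\eps)=\inf_{\mathsf S}\ \sup_A\ \sup_{Q:\ \TV(Q,AP)\le\eps}\ell\big(L_A^T\mathsf S(Q),S_0\big),
\]
where $\mathsf S$ ranges over all maps from laws to $d$-dimensional subspaces.

\begin{theorem}\label{oracle}
Fix $P$, and let $\eps<\lambda/8$, where $\lambda=\sup_k\lambda_k$. Let $\hat S_n$ be computed from arbitrarily corrupted samples with corruption fraction at most $\eps+o(1)$. Under (E), almost surely,
\[
\limsup_{n\to\infty}\ell(\hat S_n,S_0)\le\Big(1+\frac{30\eps}\lambda\Big)\,b_P(2\eps).
\]
Under (I), if $X$ is symmetric about a point, the same bound holds with $b_P(8\eps)$.
\end{theorem}

\begin{proof}
\emph{Step 1: two models that the oracle cannot distinguish.} Take $\delta=n^{-2}$. By the Borel--Cantelli lemma, almost surely \eqref{approx} holds for all large $n$. For each fixed $k$ we have $\limsup_n\Delta_k\le4\kappa\eps\le8\eps$. Choose a subsequence attaining the upper limit in the theorem. By \eqref{tau}, applied to each $k$ with $\lambda_k>8\eps$, we may assume $\hat\Pi_n\to\Pi$ with
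\[
\tau:=\|\Pi-\Pi_0\|\le\min\{1/8,\ 3\eps/\lambda\}.
\]
Under (E), the translation parts of the reflections $\hat\rho_n$ are bounded, since otherwise $N_1(\hat\rho_n)\to1$ along a subsequence. So in both cases we may assume that $\hat\rho_n$ converges to a reflection $\rho$ with matrix $\Pi$. By \eqref{approx}, (c) and (b),
\[
\TV(M,\rho M)\le4\kappa\eps .
\]
Write $R=R_\Pi$. Under (E), the law $Q=(P+\rho P)/2$ is within $\eps'=2\eps$ of both $P$ and $\rho P$. Under (I), place the center of symmetry at $0$ and let $Q=\Law(\Pi X+(I-\Pi)X',Y)$. Then $\TV(Q,P)\le8\eps$, and $RQ=Q$ by the symmetry of $X'$. So $Q$ is within $\eps'=8\eps$ of both $P$ and $RP$. In either case,
\begin{equation}\label{two}
b_P(\eps')\ge\inf_S\max\{\ell(S,S_0),\ \ell(R^TS,S_0)\}.
\end{equation}

\emph{Step 2: their distance.} We have $R^{-1}=R$ and $\|R\|\le1+2\tau$. An invertible matrix increases $\ell$ by at most its condition number, so $\ell(S,R^TS_0)\le(1+2\tau)^2\ell(R^TS,S_0)$. By \eqref{two} and the triangle inequality,
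\[
\ell(S_0,R^TS_0)\le2(1+2\tau)^2\,b_P(\eps').
\]
Let $\ell_*=\ell(S(\Pi),S_0)$, which is the upper limit to be bounded. Choose a unit vector $\beta\in S_0$ at distance $\ell_*$ from $S(\Pi)$, and put $w=\beta-\Pi^T\beta$. Then $|w|\ge\ell_*$. Since $\Pi^Tw=0$, we also have $|\Pi_0w|\le\tau|w|$. The vector $R^T\beta=\beta-2w$ therefore has distance at least $2(1-\tau)\ell_*$ from $S_0$, and it has length at most $1+2\tau$. Hence
\[
\ell(S_0,R^TS_0)\ge\frac{2(1-\tau)}{1+2\tau}\,\ell_* .
\]
Combining the last two displays gives $\ell_*\le(1+2\tau)^3(1-\tau)^{-1}b_P(\eps')$. For $\tau\le1/8$ the factor is at most $1+10\tau\le1+30\eps/\lambda$.
\end{proof}

\subsection{Minimax lower bound}

For fixed $d$, Theorem~\ref{rate} is sharp simultaneously in $n$, $p$, $\eps$ and the separation constant.

\begin{proposition}\label{lower}
For each $d$ there are $c_d,\bar\lambda_d>0$ such that the following holds for $p>2d$ and $0<\lambda\le\bar\lambda_d$. For every estimator $\tilde S$ there are a model with standard normal predictors and $\lambda_1\ge\lambda$, under both (I) and (E), and an $\eps$-corruption such that
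\[
\Pr\Big(\ell(\tilde S,S_0)\ge c_d\min\Big\{1,\frac{\eps+\sqrt{p/n}}\lambda\Big\}\Big)\ge\frac14 .
\]
\end{proposition}

\begin{proof}
Let $Y\in\{0,1\}$ with $\Pr(Y=1\mid U)=\frac12+\frac\theta{4d}\sum_{j=1}^d\sin U_j$, where $0\le\theta\le1$. For $\theta>0$ the central subspace has dimension $d$. With superscripts indicating $\theta$, we have $M^\theta=\theta M^1+(1-\theta)M^0$. The law $M^0$ is the product of the common predictor law and a fair coin, so (a) gives $N_1^0\le N_1^\theta$. Thus $\theta N_1^1\le N_1^\theta+N_1^0\le2N_1^\theta$. Proposition~\ref{positive} at $\theta=1$ now shows that $\lambda_1\ge\theta\bar\lambda_d$ for some $\bar\lambda_d>0$. Take $\theta=\lambda/\bar\lambda_d$.

For $h\le1/2$, use the index matrices $(e_1,\dots,e_{d-1},\sqrt{1-h^2}\,e_d+hw)$. Here $w$ ranges over a $\frac12$-separated set of unit vectors in $\Span(e_{d+1},\dots,e_p)$, of size at least $\max\{4,e^{cp}\}$. Distinct subspaces in this family are at least $h/3$ apart. The conditional probabilities lie in $[1/4,3/4]$ and are $\theta$-Lipschitz in the last index. So any two of the laws have Kullback--Leibler divergence at most $C\theta^2h^2$ and total variation distance at most $C\theta h$.

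With $h=c\min\{1,\sqrt{p/n}/\theta\}$ and $c$ small, Fano's inequality gives error at least $h/6$ with probability at least $1/4$, without corruption. With $h=c\min\{1,\eps/\theta\}$, two of the laws are within $\eps/4$ in total variation. By Markov's inequality, maximally coupled samples then differ in at most $\eps n$ places with probability at least $3/4$. On that event the adversary can turn one sample into the other. So under one of the two laws the error is at least $h/6$ with probability at least $3/8$. Take the larger value of $h$.
\end{proof}

\section{Examples}

\subsection{Normal predictors}

For a unit vector $u\in\R^d$, let $U^{(u)}$ be $U$ with its component along $u$ replaced by an independent standard normal variable. The quantity
\[
\gamma_k=\inf_{|u|=1}\|\Law(U,Y)-\Law(U^{(u)},Y)\|_k
\]
measures the effect of resampling the least important index. When $d=1$, $\gamma_2$ is at least the largest gap between the joint distribution function of $(U,Y)$ and the product of its marginals.

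\begin{proposition}
If $X\sim\mathcal N(0,I_p)$ and $p>2d$, the constants for (I) satisfy $\lambda_k\ge c\gamma_k$, with $c>0$ universal.
\end{proposition}

\begin{proof}
Let $\rho\in\mathcal W$ have matrix $\Pi$, and put $\Delta=N_k(\rho)$ and $R=R_\Pi$. Since $\gamma_k\le1$, we may assume that $\Delta$ is below a small universal constant. The law $Q=\Law(\Pi X+(I-\Pi)X',Y)$ satisfies $\|P-Q\|_k\le\Delta$, and $Q_X=\mathcal N(0,\Gamma)$ with $\Gamma=(I+RR^T)/2$.

Comparing half-space probabilities gives $\|\Gamma-I\|=O(\Delta)$. Hence $\|R-R^T\|=\|R(I-RR^T)\|=O(\Delta)$. Since $\Pi-P_{S(\Pi)}=(\Pi-\Pi^T)P_{S(\Pi)}$, we obtain
\[
\ell(S(\Pi),S_0)\ge\tfrac18-O(\Delta)>\sin(\pi/32).
\]
As in Step 2 of Theorem~\ref{rate}, $\ker\Pi=S(\Pi)^\perp$ contains a vector $a=u\sin(\pi/32)+v\cos(\pi/32)$, with unit vectors $u\in S_0$ and $v\perp S_0$.

Let $O_a=I-2aa^T$. Under $Q$, the response depends on $x$ only through $\Pi x=\Pi O_ax$. So $\TV(Q,O_aQ)$ equals the distance between $\mathcal N(0,\Gamma)$ and $\mathcal N(0,O_a\Gamma O_a)$. This is $O(\Delta)$, because the covariances are near $I$ and differ by a matrix of rank at most two and norm $O(\Delta)$. Thus $\|P-O_aP\|_k=O(\Delta)$, while $O_vP=P$. The map $(O_aO_v)^8$ is a quarter turn in the plane of $u$ and $v$, so it replaces $u^TX$ by $\pm v^TX$. Subadditivity gives $\gamma_k=O(\Delta)$.
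\end{proof}

\subsection{Discontinuous links and heavy tails}

Huang et al.\ (2024) simulate models of the forms
\[
Y=U_1^2+U_2+0.1e,\qquad Y=\sign(2U_1+e)\log|2U_2+4+e'|,\qquad Y=\exp(cU_1)\,e,
\]
with independent normal errors $e,e'$. With normal predictors, the first satisfies \eqref{smooth}. Every method of the form \eqref{pp} then has bias of order at least $\sqrt\eps$, and $\alpha$-dCov breaks down by Proposition~\ref{break}. Algorithm~\ref{alg} has error $O(\eps+\sqrt{p/n})$ in all three models. For $p>2d$, this remains true for multivariate Cauchy predictors with unknown center and scatter.

\subsection{Noiseless regression}

Let $Y=g(U)$ with $g$ real analytic, and let $X$ have a density. If $AP$ and $A'P$ are not mutually singular, their regression functions agree on a set of positive measure, and hence everywhere. They then have the same central subspace. So $b_P(\eps)=0$ for $\eps<1/2$. In either setting of Theorem~\ref{oracle}, the estimator is therefore \emph{consistent} under any fixed fraction $\eps<\lambda/16$ of arbitrary outliers. It is told neither $g$ nor that the noise is absent.

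\section{Discussion}

Tilting a projection by an angle $h$ changes its joint law with the response only by order $h^2$. Theorem~\ref{barrier} shows that outliers of that mass can mislead every criterion based on this law, at all nearby projections at once. Reflections use the discarded coordinates as well, and detect the tilt at first order. This gives the optimal rate for every link. For symmetric predictors and small $\eps$, ignorance of the link and of the distributions costs essentially no more than a fixed multiple of the contamination level.

The results have limits. Theorem~\ref{barrier} concerns population functionals of the form \eqref{pp}; it does not cover methods that weight observations using the whole predictor vector. The upper bounds require (I) or (E), and we do not know whether Theorem~\ref{oracle} holds under (I) without symmetry. Finally, Algorithm~\ref{alg} is a global minimization, and we give no efficient implementation or numerical study. The statistical query and low-degree bounds of Damian et al.\ (2024) indicate that no polynomial-time method handles every link with $n$ proportional to $p$, even on clean normal data. It remains to determine for which links the oracle bound can be attained efficiently.

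\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beran, R. (1978). An efficient and robust adaptive estimator of location. \emph{Ann. Statist.} 6, 292--313.

Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.

Cook, R. D. (1998). \emph{Regression Graphics}. Wiley.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{Conference on Learning Theory}.

Das, S., Chatterjee, S., and Batra, J. (2026). Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.

Devroye, L., and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

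Donoho, D. L., and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.

Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 1139--1170.

He, X., and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.} 21, 314--337.

Huang, H.-H., Yu, F., and Zhang, T. (2024). Robust sufficient dimension reduction via $\alpha$-distance covariance. arXiv:2402.00778.

Latourelle-Vigeant, H., and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Leyder, S., Raymaekers, J., and Rousseeuw, P. J. (2024). Is distance correlation robust? arXiv:2403.03722.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.

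Schuster, E. F., and Narvarte, J. A. (1973). A new nonparametric estimator of the center of a symmetric distribution. \emph{Ann. Statist.} 1, 1096--1104.

Sheng, W., and Yin, X. (2016). Sufficient dimension reduction via distance covariance. \emph{J. Comput. Graph. Statist.} 25, 91--104.

Sz\'ekely, G. J., and Rizzo, M. L. (2009). Brownian distance covariance. \emph{Ann. Appl. Statist.} 3, 1236--1265.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.

Yohai, V. J., and Zamar, R. H. (1993). A minimax-bias property of the least $\alpha$-quantile estimates. \emph{Ann. Statist.} 21, 1824--1842.

Yohai, V. J., and Zamar, R. H. (1997). Optimal locally robust M-estimates of regression. \emph{J. Statist. Plann. Inference} 64, 309--323.

Zhang, J., and Chen, X. (2019). Robust sufficient dimension reduction via ball covariance. \emph{Comput. Statist. Data Anal.} 140, 144--154.

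Zhang, N., and Yin, X. (2015). Direction estimation in single-index regressions via Hilbert--Schmidt independence criterion. \emph{Statist. Sinica} 25, 743--758.

\endgroup
\end{document}
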